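# Dynamic Batch Learning in Sparse Linear Contextual Bandits: A Short Proof of the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren and Zhou (2024) determined, up to logarithmic factors, the minimax regret of an $s$-sparse linear contextual bandit whose $T$ rounds must be divided into $M$ adaptively chosen batches. The rate is $\sqrt{Ts}\,(T/s)^{1/(2(2^M-1))}$. We give short proofs of their lower and upper bounds.

For the lower bound, we use two Gaussian contexts that differ by a change of sign on a random block of coordinates. The analysis needs only the Cauchy–Schwarz and Pinsker inequalities. One argument covers every $M$ and every number of arms $K\ge2$, and it removes the factor $M^{-4}2^{-7M/2}$ from the original bound. For the upper bound, we analyze the original algorithm with a single exponential-moment estimate that controls both the noise and the design.

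## 1 Introduction

Personalized decisions, such as the assignment of treatments to patients or of offers to customers, are often based on many recorded features of which only a few matter. Their outcomes also tend to arrive in groups, because trials run in phases and campaigns run in waves. The decision maker can then revise the policy only a few times, although the size of each group may be chosen in the light of earlier outcomes.

Ren and Zhou (2024) modeled this situation as dynamic batch learning in sparse linear contextual bandits. With horizon $T$, sparsity $s$ and $M$ batches, they showed that the optimal regret is, up to logarithmic factors,

$$
\Psi:=\sqrt{Ts}\,\Big(\frac Ts\Big)^{\frac1{2(2^M-1)}}.
$$

The main difficulty lies in the lower bound. Each batch has its own hardest signal strength, and a learner who detects the strength can move the batch boundaries accordingly. The original proof therefore superimposes $M$ spherical priors and separates them by means of $2^M$ arms with permuted coordinates. It then introduces three kinds of tilted measures and computes moments and minima of coordinates on spheres. Large $M$ is handled by a second construction. We show that all of these steps can be avoided.

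### 1.1 Main Results

Theorem 1 gives the lower bound $2^{-13}\Psi$ with standard Gaussian contexts, for all $M$ and all $K\ge2$. It contains both terms of Theorem 1 of Ren and Zhou (2024). The proof rests on three choices.

1. Each round tests only one block of coordinates. Two arms then suffice for any number of signal strengths.
2. We average over the current context before testing anything. Regret is then bounded below by a count of wrongly guessed signs, so no prior has to be tilted.
3. The blocks have geometric weights, with the largest assigned to the last batch. Delaying the earlier reference times cancels these weights exactly, so nothing is lost as $M$ grows.

Theorem 2 recovers Theorem 2 of Ren and Zhou (2024), the matching upper bound, for the same algorithm and tuning. Its proof uses no nets and no sparse eigenvalues.

### 1.2 Managerial Insights

The cost of limited adaptivity is already present when there are only two alternatives, such as a treatment and a control. Moreover, the constant in the lower bound is the same for every batch budget. Choosing batch sizes from the data can therefore never bring the worst-case regret below a fixed fraction of $\Psi$, and a schedule fixed in advance attains $\Psi$ up to logarithmic factors.

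### 1.3 Other Related Work

Perchet et al. (2016) studied batched two-armed bandits with static grids, and Han et al. (2020) studied batched linear contextual bandits with independent Gaussian arms. For adaptive grids, Gao et al. (2019) introduced the reference times, the "bad" events and the comparison with a common reference law that we use below. Their bound loses a factor $M^{-2}$. Polynomial losses in $M$ also appear in the extensions of their method to nonparametric bandits (Jiang and Ma, 2024) and kernelized bandits (Ma et al., 2026).

Two works are closest to our construction. Ren and Zhou (2024) placed all signal strengths in one prior and used correlated Gaussian arms to expose them. Zhang et al. (2025) divided the coordinates into $M$ subspaces, each carrying its own hard problem. For every $K\ge2$, they obtained the rate $\Psi$ up to logarithmic factors, with the dimension in place of $s$. Their model has bounded mean rewards and an $\ell_\infty$ constraint on the parameter, so their result does not give the Gaussian statement considered here. We borrow both ideas. Our contribution is the sign-change construction, its reduction to sign errors, and the geometric weighting. Testing one sign at a time is the method of Assouad (1983), which is standard for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24).

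The upper bound applies known tools. These are the small-ball method (Mendelson, 2015; Lecué and Mendelson, 2017), truncation followed by contraction (see Wainwright, 2019), and the basic inequality for the Lasso (Bickel et al., 2009).

## 2 Problem Formulation

Write $[n]=\{1,\dots,n\}$, and let $v_I$ be the restriction of a vector $v$ to the coordinates in $I$. Logarithms are natural. Throughout, $K\ge2$ and $1\le s\le\min(d,T)$. Our $s$ is the $s_0$ of Ren and Zhou (2024), and our model is their main one, Model-C.

### 2.1 Sparse Linear Contextual Bandits

In round $t\in[T]$, the learner sees contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, selects an arm $a_t$, and earns $r_t=x_{t,a_t}^\top\theta+\xi_t$. The unknown parameter belongs to

$$
\Theta_s=\{\theta\in\mathbb R^d:\ \|\theta\|_2\le1,\ \|\theta\|_0\le s\}.
$$

The tuples of contexts are iid across rounds. Within a round, the arms may be arbitrarily dependent. The noises $\xi_t$ are iid, independent of the contexts, and 1-sub-Gaussian, meaning that $\mathbb Ee^{u\xi_t}\le e^{u^2/2}$ for all real $u$.

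### 2.2 Assumptions

The following conditions are needed only for the upper bound. Ties between arms always go to the lowest index.

**Assumption 1 (Sub-Gaussianity).** For every arm $a$ and unit vector $u$, the variable $u^\top x_{t,a}$ is 1-sub-Gaussian.

**Assumption 2 (Diversity).** There are $\gamma,\rho>0$, possibly depending on $K$, such that for every $\vartheta\in\mathbb R^d$ and unit vector $u$, the greedy arm $a^*=\arg\max_a x_{t,a}^\top\vartheta$ satisfies $\mathbb P\big((u^\top x_{t,a^*})^2\ge\gamma\big)\ge\rho$.

**Assumption 3 (Growth).** We have $\log d=O(\log T)$ and $\frac{\log K}{\gamma\rho^3}=O\big(\sqrt{T^{1-\beta}/s}\big)$ for a fixed $\beta>0$.

**Remark 1.** These conditions are among Assumptions 1–4 of Ren and Zhou (2024). Taking $\vartheta=0$ in Assumption 2 gives $\gamma\rho\le\mathbb E(u^\top x_{t,1})^2\le1$.

### 2.3 Dynamic Batch Learning

An $M$-batch algorithm may use an independent random seed. It chooses integers $0=t_0\le t_1\le\dots\le t_M=T$, and rules $\pi_t$ that map the contexts of round $t$ to the arm $a_t$, subject to two restrictions.

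1. The endpoint $t_m$ is determined by the seed and by the contexts and rewards up to round $t_{m-1}$.
2. For $t_{m-1}<t\le t_m$, the rule $\pi_t$ is determined by the seed, the contexts before round $t$, and the rewards up to round $t_{m-1}$.

The regret is $R_T=\sum_{t=1}^T\ell_t$, where $\ell_t=\max_a x_{t,a}^\top\theta-x_{t,a_t}^\top\theta\ge0$. We write $\mathbb P_\theta$ for the law of the interaction under $\theta$, and $\mathbb P_Q$ when $\theta$ is first drawn from a prior $Q$.

## 3 Fundamental Limits: Regret Lower Bound

**Theorem 1.** *Let $K\ge2$ and $1\le s\le d$, and let the noise be $\mathcal N(0,1)$. There is a joint law of $(x_{t,1},\dots,x_{t,K})$, with every $x_{t,a}\sim\mathcal N(0,I_d)$, such that for all $T\ge s$, all $M\le T$ and every $M$-batch algorithm,*

$$
\sup_{\theta\in\Theta_s}\mathbb E_\theta[R_T]\ \ge\ 2^{-13}\sqrt{Ts}\,\Big(\frac Ts\Big)^{\frac1{2(2^M-1)}}.
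$$

**Remark 2.** Theorem 1 of Ren and Zhou (2024) takes $K=\log(T/s)$ and gives the bound $c\max\{M^{-4}2^{-7M/2}\Psi,\sqrt{Ts}\}$. Both terms in the maximum are at most $\Psi$, so that theorem follows. As in their proof, the marginal law of each arm is prescribed, and the dependence between arms is part of the construction.

**Main proof outline.** Section 3.1 assigns a block of coordinates and a signal strength to each batch. Section 3.2 bounds the regret below by the number of sign errors in a block. Section 3.3 shows that such errors are frequent if the corresponding batch is likely to start early and end late. Section 3.4 shows that some batch has this property.

### 3.1 Construction of the contexts and the prior

**Contexts.** For $w\in\{\frac12,\frac14,\frac18,\dots\}$, define the block

$$
I(w)=\begin{cases}\{i\in[s]:\ ws<i\le2ws\},& ws\ge1,\\ \{1\},& ws<1.\end{cases}
$$

In both cases $|I(w)|\ge ws/2$. The blocks of the first kind are pairwise disjoint and do not contain $1$.

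In each round, independently draw $g_t\sim\mathcal N(0,I_d)$ and a weight $W_t$ with $\mathbb P(W_t=w)=w$. Arm 1 has context $g_t$. Every other arm has context $g_t$ with the signs of the coordinates in $I(W_t)$ reversed. By symmetry, every context is $\mathcal N(0,I_d)$.

This law satisfies Assumption 1. It also satisfies Assumption 2 with $\gamma=1/16$ and $\rho=1/2$, because each of the two distinct contexts has $\mathbb P(|u^\top x_{t,a}|<1/4)<1/4$.

**Reference times.** Let $A=(T/s)^{1/(2-2^{1-M})}\ge1$, so that $\Psi=sA$. For $0\le m\le M$, put

$$
w_m=2^{m-M-1},\qquad T_m=(2w_m)^{-7}\,sA^{2-2^{1-m}}.
$$

Then $T_m\ge s$ and $T_M=T$. Since $2w_{m-1}=w_m$, we also have

$$
w_m^{7/2}\,T_m\sqrt{s/T_{m-1}}=2^{-7}\Psi\qquad(m\in[M]).\tag{1}
$$

We do not need the $T_m$ to be integers, increasing, or at most $T$. For $m\in[M]$, define a block, a signal strength and a bad event by

$$
I_m=I(w_m),\qquad \delta_m=\frac{w_m}{4\sqrt{T_{m-1}}},\qquad B_m=\{t_{m-1}\le T_{m-1},\ t_m\ge T_m\}.
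$$

**Priors.** Under the reference prior $Q_0$, the coordinates of $\theta$ are independent. Those in a block $I_m\ne\{1\}$ are uniform on $\{\pm\delta_m\}$. All others, including $\theta_1$, are zero.

For $m\in[M]$, let $Q_m$ be obtained from $Q_0$ by redrawing the coordinates in $I_m$ independently and uniformly from $\{\pm\delta_m\}$. Thus $Q_m=Q_0$ unless $I_m=\{1\}$. All these priors are supported on $\Theta_s$, because the blocks lie in $[s]$ and every $\delta_m\le s^{-1/2}$.

### 3.2 Regret decomposition

Fix $m\in[M]$. In this subsection and the next, abbreviate $w=w_m$, $I=I_m$, $\delta=\delta_m$ and $k=|I|$.

Let $\sigma_t(g)=1$ if the rule $\pi_t$ selects arm 1 on the contexts generated by $(W_t,g_t)=(w,g)$, and let $\sigma_t(g)=-1$ otherwise. Define

$$
v_t=\mathbb E_g[\sigma_t(g)\,g],
$$

where only $g\sim\mathcal N(0,I_d)$ is integrated. The vector $v_t$ is a function of $\pi_t$. Its signs serve as the learner's guesses of the signs of $\theta$.

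**Lemma 1.** *If $|\theta_i|=\delta$ for all $i\in I$, then*

$$
\mathbb E_\theta[\ell_t]\ge\frac{w\delta}{\sqrt{2\pi k}}\sum_{i\in I}\mathbb P_\theta(v_{t,i}\theta_i\le0).
$$

*Proof.* Put $\kappa=\sqrt{2/\pi}$. For every unit vector $u$ we have $u^\top v_t\le\mathbb E|u^\top g|=\kappa$, so $\|v_t\|_2\le\kappa$. Let $N$ be the number of $i\in I$ with $v_{t,i}\theta_i\le0$. Dropping these coordinates and applying Cauchy–Schwarz to the others gives

$$
v_{t,I}^\top\theta_I\le\kappa\delta\sqrt{k-N}.
$$

When $(W_t,g_t)=(w,g)$, the mean rewards are $g_{I^c}^\top\theta_{I^c}\pm g_I^\top\theta_I$, so $\ell_t=|g_I^\top\theta_I|-\sigma_t(g)\,g_I^\top\theta_I$. Since $(W_t,g_t)$ is independent of $\pi_t$,

$$
\mathbb E_\theta[\ell_t\mid\pi_t,\,W_t=w]=\kappa\delta\sqrt k-v_{t,I}^\top\theta_I\ge\kappa\delta\big(\sqrt k-\sqrt{k-N}\big)\ge\frac{\kappa\delta N}{2\sqrt k}.
$$

Multiply by $\mathbb P(W_t=w)=w$, take expectations, and use $\ell_t\ge0$ on $\{W_t\neq w\}$. ∎

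### 3.3 A likely "bad" event forces large regret

For real $n\ge0$, let $\mathcal F_n$ be generated by the seed, all the contexts, and the rewards of the rounds $t\le\min(n,T)$.

**Lemma 2.** *If $\theta$ and $\theta'$ differ in only one coordinate, and by at most $2\delta$, then $|\mathbb P_\theta(E)-\mathbb P_{\theta'}(E)|\le\delta\sqrt n$ for all $E\in\mathcal F_n$.*

*Proof.* Let $i$ be that coordinate. The seed and the contexts have the same law under both parameters. Given these and the earlier rewards, $r_t$ is Gaussian with variance one, and its two possible means differ by at most $2\delta|g_{t,i}|$, whichever arm is played. By the chain rule, the KL divergence on $\mathcal F_n$ is at most $\sum_{t\le \min(n,T)}2\delta^2\,\mathbb Eg_{t,i}^2\le2\delta^2n$. Pinsker's inequality gives the claim. ∎

**Lemma 3.** *If $\mathbb P_{Q_0}(B_m)\ge w_m$, then $\mathbb E_{Q_m}[R_T]\ge2^{-13}\Psi$.*

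*Proof.* On $B_m$ we have $\lceil T_m\rceil\le t_m\le T$. As $B_m$ is nonempty, the rounds $1,\dots,\lceil T_m\rceil$ lie within the horizon. Fix one such round $t$ and a coordinate $i\in I$, and set

$$
E_\pm=B_m\cap\{\pm v_{t,i}\le0\}.
$$

Both events belong to $\mathcal F_{T_{m-1}}$. Indeed, this information tells us whether batch $m-1$ has ended by time $T_{m-1}$. If it has, the same information determines $t_m$ and every rule up to round $t_m$.

Conditionally on $\theta_i=\pm\delta$, the prior $Q_m$ is the law of a draw from $Q_0$ whose $i$th coordinate has been overwritten by $\pm\delta$. This holds both when $I=\{1\}$ and when $I\ne\{1\}$. Overwriting moves that coordinate by at most $2\delta$, so averaging Lemma 2 over $Q_0$ gives

$$
\mathbb P_{Q_m}(E_\pm\mid\theta_i=\pm\delta)\ge\mathbb P_{Q_0}(E_\pm)-\delta\sqrt{T_{m-1}}=\mathbb P_{Q_0}(E_\pm)-\frac w4.
$$

Since $E_+\cup E_-=B_m$, averaging over the two signs yields

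$$
\mathbb P_{Q_m}(v_{t,i}\theta_i\le0)\ge\frac12\mathbb P_{Q_0}(B_m)-\frac w4\ge\frac w4.
$$

Now average Lemma 1 over $Q_m$ and sum over $t\le\lceil T_m\rceil$. Using $k\ge ws/2$ and then (1), we obtain

$$
\mathbb E_{Q_m}[R_T]\ge\frac{T_m\,w^2\delta\sqrt k}{4\sqrt{2\pi}}\ge\frac{w^{7/2}\,T_m\sqrt{s/T_{m-1}}}{32\sqrt\pi}=\frac{\Psi}{2^{12}\sqrt\pi}\ge2^{-13}\Psi.\qquad∎
$$

### 3.4 Some "bad" event is likely

*Proof of Theorem 1.* Since $t_M=T_M$, there is always a first $m\in[M]$ with $t_m\ge T_m$. For this index $t_{m-1}\le T_{m-1}$, by minimality or because $t_0=0$. The events $B_m$ therefore cover the sample space, and

$$
\sum_{m=1}^M\mathbb P_{Q_0}(B_m)\ge1>\sum_{m=1}^Mw_m.
$$

Hence $\mathbb P_{Q_0}(B_m)\ge w_m$ for some $m$. Lemma 3 gives $\sup_{\theta\in\Theta_s}\mathbb E_\theta[R_T]\ge\mathbb E_{Q_m}[R_T]\ge2^{-13}\Psi$. ∎

## 4 Achievable Guarantees: Regret Upper Bound

### 4.1 LASSO Batch Greedy Learning

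We recall the LBGL algorithm of Ren and Zhou (2024). Its grid is deterministic, and we use only the properties

$$
t_1=\Theta(\Psi),\qquad t_{m+1}=O\big(\Psi\sqrt{t_m/s}\big),\qquad t_M=T.\tag{2}
$$

These hold for their grid, and also for $t_m=\lceil sA^{2-2^{1-m}}\rceil$.

Divide each batch into $M$ intervals whose lengths differ by at most one. Let $S_m$ be the union of the $m$th intervals of batches $1,\dots,m$, and put $n_m=|S_m|$. The sets $S_m$ are disjoint.

Starting from $\hat\theta_0=0$, the algorithm plays $a_t=\arg\max_a x_{t,a}^\top\hat\theta_{m-1}$ throughout batch $m$. It then computes

$$
\hat\theta_m\in\arg\min_{\vartheta}\ \frac1{2n_m}\sum_{t\in S_m}(r_t-x_{t,a_t}^\top\vartheta)^2+\lambda_m\|\vartheta\|_1,\qquad\lambda_m=10\sqrt{\frac{2\log K\,\log(dT^2)}{n_m}}.
$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $T\ge2$ and $M=O(\log T)$. Then LBGL satisfies*

$$
\sup_{\theta\in\Theta_s}\mathbb E_\theta[R_T]\le\frac{CM^{3/2}\log K\sqrt{\log(dT)}}{\gamma\rho}\,\sqrt{Ts}\,\Big(\frac Ts\Big)^{\frac1{2(2^M-1)}},
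$$

*where $C$ depends only on $\beta$ and the constants implicit in the hypotheses and in (2).*

**Remark 3.** Theorem 2 of Ren and Zhou (2024) assumes $M=O(\log\log(T/s))$ and has $\sqrt{\log K\log(KT)}$ in place of $\log K$, so it follows. Their fully online corollary follows by taking $M=\lceil\log_2\log_2(4T/s)\rceil$, for which $\Psi\le\sqrt{2Ts}$.

### 4.2 Regret Analysis

By induction, $\hat\theta_m$ is a function of the contexts and noises in $S_1\cup\dots\cup S_m$. Fix $m$ and condition on those in $S_1\cup\dots\cup S_{m-1}$, which fixes $\hat\theta_0,\dots,\hat\theta_{m-1}$. The vectors $z_t=x_{t,a_t}$, $t\in S_m$, are then independent of one another and of the noises in $S_m$. Each is the greedy context for a fixed vector, so Assumption 2 applies to it.

The next two lemmas are stated under this conditioning. We write $n=n_m$ and $\lambda=\lambda_m$, and sums run over $t\in S_m$.

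#### 4.2.1 Controlling the noise and the design

Let $U=\{u\in\mathbb R^d:\|u\|_2=1,\ \|u\|_1\le4\sqrt s\}$.

**Lemma 4.** *If $32\lambda\sqrt s\le\rho\sqrt\gamma$, then with probability at least $1-4/T^2$,*

$$
\Big\|\frac1n\sum_t\xi_tz_t\Big\|_\infty\le\frac\lambda2\qquad\text{and}\qquad\inf_{u\in U}\frac1n\sum_t(z_t^\top u)^2\ge\frac{\gamma\rho}2.\tag{3}
$$

*Proof.* Put $\mu=\lambda/(12\log K)$. The hypothesis and Remark 1 give $\lambda\le1$, so $2\mu^2\le1$. By Fact 2 in the appendix,

$$
\mathbb Ee^{z_{t,i}^2/4}\le\sum_a\mathbb Ee^{x_{t,a,i}^2/4}\le\sqrt2K\le K^{3/2}.
$$

Let $(\eta_t)$ be any independent 1-sub-Gaussian variables that are independent of $(z_t)$. Integrating out $\eta_t$ and applying Jensen's inequality gives $\mathbb Ee^{\pm\mu\eta_tz_{t,i}}\le\mathbb Ee^{\mu^2z_{t,i}^2/2}\le K^{3\mu^2}$. Therefore $Y=\|\frac1n\sum_t\eta_tz_t\|_\infty$ satisfies

$$
\mathbb Ee^{\mu nY}\le2d\,K^{3n\mu^2}.\tag{4}
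$$

By Markov's inequality, any variable $Y$ satisfying (4) has

$$
\mathbb P(Y>\lambda/2)\le2d\exp\Big(-\frac{n\lambda^2}{48\log K}\Big)\le\frac2{T^2}.
$$

Taking $\eta_t=\xi_t$ handles the first inequality in (3).

For the second, let $\varphi(y)=\min(y^2,\gamma)$. This function is $2\sqrt\gamma$-Lipschitz, and Assumption 2 gives $\mathbb E\varphi(z_t^\top u)\ge\gamma\rho$ for $u\in U$. Set

$$
Z=\sup_{u\in U}\Big|\frac1n\sum_t\big(\varphi(z_t^\top u)-\mathbb E\varphi(z_t^\top u)\big)\Big|.
$$

Apply Fact 3 with $F(y)=\exp\big(\mu y/(32\sqrt{\gamma s})\big)$, use $\|u\|_1\le4\sqrt s$, and then use (4) with the $\eta_t$ taken to be uniform signs. This shows that $Z/(32\sqrt{\gamma s})$ also satisfies (4). With probability at least $1-2/T^2$, we thus have $Z\le16\lambda\sqrt{\gamma s}\le\gamma\rho/2$. Since $y^2\ge\varphi(y)$, the second inequality follows. ∎

#### 4.2.2 Bounding the estimation error

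**Lemma 5.** *On the event (3), $\|\hat\theta_m-\theta\|_2\le6\lambda\sqrt s/(\gamma\rho)$.*

*Proof.* Let $h=\hat\theta_m-\theta$, which we may assume is nonzero, and let $J$ be the support of $\theta$. Comparing the Lasso objective at $\hat\theta_m$ and at $\theta$ gives

$$
\frac1n\sum_t(z_t^\top h)^2\le\lambda\|h\|_1+2\lambda\big(\|\theta\|_1-\|\hat\theta_m\|_1\big)\le\lambda\big(3\|h_J\|_1-\|h_{J^c}\|_1\big).
$$

The left side is nonnegative, so $\|h\|_1\le4\|h_J\|_1\le4\sqrt s\|h\|_2$, that is, $h/\|h\|_2\in U$. The same display and (3) now give $\frac{\gamma\rho}2\|h\|_2^2\le3\lambda\sqrt s\|h\|_2$. ∎

#### 4.2.3 Summing the regret

*Proof of Theorem 2.* Let $t$ lie in batch $m+1$. Because the action is greedy, $\ell_t\le\max_{a,b}(x_{t,a}-x_{t,b})^\top y$ holds for $y=\theta-\hat\theta_m$. It holds trivially for $y=\theta$. The contexts of round $t$ are independent of $\hat\theta_m$, so Fact 2 gives

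$$
\mathbb E[\ell_t]\le2\sqrt{2\log K}\ \mathbb E\min\{1,\|\hat\theta_m-\theta\|_2\}.\tag{5}
$$

Together with $\gamma\rho\le1$, this proves the theorem for bounded $T$. We may therefore assume that $T$ is large.

Since $t_m\ge t_1=\Omega(\sqrt{Ts})$ and $M=O(\log T)$, we have $n_m\ge t_m/M-M\ge t_m/(2M)$. Hence

$$
\lambda_m\le20\sqrt{M\log K\,\log(dT^2)/t_m}.\tag{6}
$$

By (6), Assumption 3 and $\gamma\rho^2\ge\gamma\rho^3$,

$$
\frac{\lambda_m^2s}{\gamma\rho^2}=O\big(MT^{-\beta/2}\log T\big)=o(1).
$$

Lemmas 4 and 5 therefore apply for every $m$. Summing (5) over all rounds gives

$$
\mathbb E[R_T]\le2\sqrt{2\log K}\,\Big(t_1+\frac4T+\frac{6\sqrt s}{\gamma\rho}\sum_{m=1}^{M-1}t_{m+1}\lambda_m\Big).
$$

By (2) and (6), we have $t_1=O(\Psi)$ and $\sqrt s\,t_{m+1}\lambda_m=O\big(\Psi\sqrt{M\log K\log(dT)}\big)$. Using $\gamma\rho\le1$ once more proves the theorem. ∎

## 5 Discussion

The lower bound for dynamic grids reduces to a geometric inequality, a two-point test and a pigeonhole argument. The hard context law depends on neither $T$ nor $M$, so the same instance also serves the fully online problem. We close with two questions that these arguments do not address.

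**Independent arms.** Like the original construction, ours uses dependence between the arms within a round. We make no claim about dynamic grids when the arms are required to be independent.

**The remaining gap.** The two theorems differ by a factor of order $M^{3/2}\log K\sqrt{\log(dT)}/(\gamma\rho)$. Determining the sharp dependence on these quantities would require further work.

## Appendix A. Auxiliary Results

The following facts are standard. Theorem 1 uses only the first.

**Fact 1 (Pinsker's inequality and Gaussian divergence).** For probability measures $P,P'$ and any event $E$, we have $|P(E)-P'(E)|\le\sqrt{D_{\rm KL}(P\|P')/2}$. Also, $D_{\rm KL}(\mathcal N(a,1)\|\mathcal N(b,1))=(a-b)^2/2$.

**Fact 2 (Sub-Gaussian variables).** If $X_1,\dots,X_K$ are 1-sub-Gaussian and arbitrarily dependent, then $\mathbb E\max_aX_a\le\sqrt{2\log K}$ and $\mathbb Ee^{X_a^2/4}\le\sqrt2$.

For the first bound, Jensen's inequality gives $e^{u\mathbb E\max_aX_a}\le Ke^{u^2/2}$, and we take $u=\sqrt{2\log K}$. For the second, an independent $G\sim\mathcal N(0,1)$ gives $\mathbb Ee^{X_a^2/4}=\mathbb Ee^{GX_a/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2$.

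**Fact 3 (Symmetrization and contraction).** Let $z_1,\dots,z_n$ be independent random vectors in $\mathbb R^d$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs that are independent of them. Let $U\subset\mathbb R^d$ be bounded, let $\varphi$ be bounded and $L$-Lipschitz with $\varphi(0)=0$, and let $F:\mathbb R_+\to\mathbb R_+$ be convex and increasing. Then

$$
\mathbb EF\Big(\sup_{u\in U}\Big|\sum_t\big(\varphi(z_t^\top u)-\mathbb E\varphi(z_t^\top u)\big)\Big|\Big)\le\mathbb EF\Big(4L\sup_{u\in U}\Big|\sum_t\varepsilon_tz_t^\top u\Big|\Big).
$$

Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6) contributes a factor $2$, and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) contributes a factor $2L$.
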